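\documentclass[authoryear,review,3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle{#1}\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Approximation Schemes for Max-Sum Packing Problems\\ with Few Positive Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider maximising a quadratic function of binary variables whose matrix has a nonnegative diagonal and at most $r$ positive eigenvalues.
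The rank and the signs of the off-diagonal entries are unrestricted, and Euclidean max-sum problems belong to the case $r=1$.
For fixed $r$ and a nonnegative linear term, we give a deterministic polynomial-time approximation scheme over the independent sets of a matroid, the common independent sets of two matroids, or the matchings of a graph, each combined with a fixed number of knapsack constraints.
For a general linear term the guarantee is additive.
With one matroid and no knapsack constraints, the exponent of the running time is $O(r/\eps)$.
Under the gap exponential time hypothesis, this exponent is optimal up to a constant factor.
The proof constructs polynomially many concave minorants of the objective, without reference to the constraints.
One of them is almost tight at the optimal solution and has little curvature along all but a few of its coordinates.
\end{abstract}

\begin{keyword}
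binary quadratic programming \sep inertia \sep approximation schemes \sep quadratic knapsack \sep constrained diversity sum
\end{keyword}

\maketitle

\section{Introduction}
\label{sec:intro}

We prove that sums of pairwise interactions can be maximised to any fixed accuracy in polynomial time, under several standard packing constraints, whenever the interaction matrix has a bounded number of positive eigenvalues.
The problem is
\begin{align}
    \tag{BQP}\label{prob:bqp}
    \max\quad & f(x):=\tfrac12\ang{Qx,x}+\ang{c,x},\\
    \nonumber
    \text{s.t.}\quad & x\in\K:=\{x\in\I : Ax\le a\}.
\end{align}
Here $\I\subset\{0,1\}^n$ is an \emph{independence system}, that is, a nonempty family of sets closed under taking subsets, given by a membership oracle.
The system $Ax\le a$ consists of $m\ge0$ knapsack constraints with nonnegative coefficients and right-hand sides.
All data are rational, and $\varphi$ denotes their encoding length.
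Our standing assumption is that
\begin{equation}
    \tag{A}\label{ass}
    \text{$Q$ is symmetric, has a nonnegative diagonal, and has at most $r$ positive eigenvalues.}
\end{equation}
The main case is a hollow matrix, meaning one with zero diagonal, for which $f(x)=\sum_{i<j}q_{ij}x_ix_j+\ang{c,x}$.

Let $x^*$ be an optimal solution of~\eqref{prob:bqp}, and put
\begin{equation}\label{eq:V}
    V:=\max\left\{f(x^*),\ \tfrac12\ang{Qx^*,x^*}\right\}.
\end{equation}
Suppose that $\I$ is a matroid, an intersection of two matroids, or the family of matchings of a graph.
For fixed $r$, $m$ and $\eps>0$, we find in deterministic polynomial time a point $x\in\K$ with
\begin{equation*}
    f(x)\ge f(x^*)-\eps V.
\end{equation*}
If $c\ge0$, then $V=f(x^*)$, and this is a polynomial-time approximation scheme (PTAS), even when $Q$ has negative entries.
For one matroid and $m=0$, the running time is $n^{O(r/\eps)}\varphi^{O(1)}$.
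Assuming the gap exponential time hypothesis (Gap-ETH), we prove that the exponent must be $\Omega(r/\eps)$ for every $r$ and all small $\eps$.

The question comes from \citet{bui2023}, who study the Euclidean max-sum problem, where $q_{ij}=\norm{v_i-v_j}$.
Extending \citet{spiers2023}, they use the single positive eigenvalue of this matrix to prove that tangent plane algorithms are exact under general polyhedral constraints.
Their experiments suggest that a quadratic with one convex component is much easier than a general one, but their theory gives only finite convergence.
It is therefore natural to ask whether the eigenvalue count alone, with no geometry behind it, yields a polynomial-time guarantee, and what each further positive eigenvalue costs.
The question is relevant to modelling as well.
Node weights, several teams, or a low-rank correction all destroy the structure of a distance matrix, yet they keep the number of positive eigenvalues bounded (see Section~\ref{subsec:cdp}).

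Some restriction on $Q$ is needed.
Already with one cardinality constraint, binary quadratic maximisation contains the densest $k$-subgraph problem, which has no constant-factor approximation under the exponential time hypothesis \citep{manurangsi2017}.
The closest positive results are due to \citet{cez2016,cez2017}.
They give a PTAS under matroid and matroid intersection constraints, allowing a nonnegative linear term in the first case, when $Q$ is a distance matrix of \emph{negative type}.
Such a matrix is hollow and satisfies $\ang{Qu,u}\le0$ whenever $\sum_iu_i=0$, so it falls under~\eqref{ass} with $r=1$.
Their analysis uses the concavity of $f$ on the hyperplanes of fixed cardinality.
Under~\eqref{ass} this concavity can fail, even for $r=1$.

The number of eigenvalues of the unfavourable sign is a classical parameter in continuous optimisation.
One such eigenvalue makes quadratic programming NP-hard \citep{pardalos1991}, while a fixed number permits approximation relative to the range of the objective \citep{vavasis1992}.
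\citet{delpia2026} extends the latter result to a fixed number of integer variables, and notes that in general this number must be fixed unless $\mathrm{P}=\mathrm{NP}$.
The scheme of \citet{hildebrand2016} for forms with at most one eigenvalue of a given sign also works in fixed dimension.
With an unbounded number of binary variables, schemes are known under various low-rank assumptions \citep{mittal2013,elbassioni2014}.
Algorithms for low threshold rank need control of only one side of the spectrum \citep{barak2011,anderson2025}.
However, their error is proportional to the weight of the whole matrix, which under a packing constraint can far exceed the optimal value.
As far as we know, no approximation scheme for~\eqref{prob:bqp} was available under~\eqref{ass} alone.

The idea of the proof is to write $Q=M-N$ with $M$ and $N$ positive semidefinite, and to replace the convex part by a tangent plane.
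This gives a concave minorant of $f$, on which local search loses an amount controlled by the diagonal of $N$.
The difficulty is that the eigenvalue decomposition can be a very poor choice of $M$ and $N$.
For example, let $f=XY$, where $X$ and $Y$ count the items selected from two classes.
For every $\beta>0$,
\begin{equation*}
    XY=\tfrac14\left(\beta X+Y/\beta\right)^2-\tfrac14\left(\beta X-Y/\beta\right)^2.
\end{equation*}
The eigenvectors choose $\beta$ according to the sizes of the two classes.
But the convex part is comparable with $f(x^*)$ only if $\beta^2$ is comparable with the ratio $Y/X$ at $x^*$.
A good decomposition thus depends on the unknown solution, and in general it involves an unbounded number of parameters.
We prove that a good decomposition always exists, and that a sufficiently good one is determined by $O(r)$ items of the solution with small integer weights.
It can therefore be found by enumeration.

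Section~\ref{sec:method} constructs the concave minorants and proves the main result, Theorem~\ref{thm:main}, for independence systems with an exchange property.
Section~\ref{sec:applications} applies it to specific constraints and to diversity problems.
Section~\ref{sec:hardness} proves the matching lower bound and discusses the role of the assumptions.

\section{Approximation algorithms}
\label{sec:method}

We assume~\eqref{ass} throughout, with $n\ge2$ and $1\le r\le n$.
A set $S\subset[n]:=\{1,\dots,n\}$ is identified with its incidence vector $\one_S$, and $Q_S$ is the corresponding principal submatrix.
Vectors and matrices indexed by a subset of $[n]$ are padded with zeros when needed.
We write $D_w$ for the diagonal matrix with diagonal $w$, and $\norm{u}_M^2:=\ang{Mu,u}$ when $M\succeq0$.
For a symmetric matrix $B$, the matrix $B_+$ is obtained by replacing its negative eigenvalues with zero.
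Restricting to the positive eigenspace shows that
\begin{equation}\label{eq:pospart}
    \tr B_+=\min\{\tr P: P\succeq0,\ P\succeq B\}.
\end{equation}
Since $q_{ii}\ge0$, both $f$ and its quadratic part are convex in each variable separately.
Hence they attain their maxima over a box at vertices.

\subsection{Concave minorants}
\label{subsec:minorants}

A \emph{splitting} of $Q$ on $L\subset[n]$ is a decomposition $Q_L=M-N$ with $M,N\succeq0$.
For $S\subset L$, define
\begin{equation*}
    \tau_S(M):=\Big(\sum_{i\in S}\sqrt{M_{ii}}\Big)^2,\qquad
    \mu(S):=\max_{u\in[-1,1]^S}\ang{Qu,u}.
\end{equation*}
The nonnegative diagonal of $Q$ gives $N_{ii}\le M_{ii}$, and so
\begin{equation}\label{eq:tau}
    \max\left\{\norm{u}_M^2,\norm{u}_N^2\right\}\le\norm{u}_\infty^2\,\tau_S(M)\qquad\text{for all }u\in\R^S.
\end{equation}
In particular, every splitting has $\tau_S(M)\ge\mu(S)$.
Our first lemma is a converse, with a loss that depends only on $r$.
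Its proof combines a change of density in the spirit of \citet{lewis1978} with Gaussian rounding, as used for Grothendieck-type inequalities \citep{charikar2004,alon2006}.

\begin{lemma}\label{lemma:exists}
For every $S\subset[n]$, there is a splitting $Q_S=M^*-N^*$ with $\tau_S(M^*)\le5r\mu(S)$.
\end{lemma}
\begin{proof}
Indices whose row in $Q_S$ is zero can be given zero rows in $M^*$ and $N^*$.
We therefore assume that $S\ne\emptyset$ and that there are no such indices.
For $d\in(0,\infty)^S$, let
\begin{equation*}
    \Phi(d):=\tr\big(D_d^{-1/2}Q_SD_d^{-1/2}\big)_++\sum_{i\in S}d_i.
\end{equation*}
Because the diagonal is nonnegative, the first term is at least $|q_{ij}|/\sqrt{d_id_j}$ for all $i,j\in S$.
Thus $\Phi$ has compact sublevel sets, and it has a minimiser $d$.
Put
\begin{equation*}
    B:=D_d^{-1/2}Q_SD_d^{-1/2},\qquad M^*:=D_d^{1/2}B_+D_d^{1/2},\qquad N^*:=M^*-Q_S\succeq0.
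\end{equation*}
By~\eqref{eq:pospart}, we have $\Phi(d')\le\sum_i(M^*_{ii}/d'_i+d'_i)$ for all $d'$, with equality at $d'=d$.
So $d$ also minimises the right-hand side, which forces
\begin{equation*}
    M^*_{ii}=d_i^2,\qquad (B_+)_{ii}=d_i.
\end{equation*}
Let $\Sigma:=\sum_id_i=\tr B_+$, so that $\tau_S(M^*)=\Sigma^2$, and let $\lambda:=\Sigma/r$.
By interlacing and Sylvester's law of inertia, $B$ has at most $r$ positive eigenvalues $\beta_j$.

Let $B'$ be obtained from $B_+$ by replacing each $\beta_j$ with $\min\{\beta_j,\lambda\}$, and put $X:=D_d^{-1/2}B'D_d^{-1/2}$.
Then $0\preceq X\preceq\lambda D_d^{-1}$ and $X_{ii}\le1$.
Since $\beta\min\{\beta,\lambda\}\ge\lambda\beta-\lambda^2/4$,
\begin{equation}\label{eq:first}
    \tr(Q_SX)=\sum_j\beta_j\min\{\beta_j,\lambda\}\ge\lambda\Sigma-\tfrac14r\lambda^2=\tfrac34\lambda\Sigma.
\end{equation}
Write $\circ$ for the entrywise product.
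For $k\ge2$, the matrices $X^{\circ k}$ and $N^*\circ X^{\circ(k-1)}$ are positive semidefinite by the Schur product theorem.
Hence
\begin{equation}\label{eq:higher}
    \tr(Q_SX^{\circ k})\ge-\tr\big((N^*\circ X^{\circ(k-1)})X\big)
    \ge-\lambda\sum_{i\in S}\frac{N^*_{ii}X_{ii}^{k-1}}{d_i}\ge-\lambda\Sigma.
\end{equation}

Finally, let $X'$ be $X$ with its diagonal entries raised to one.
Let $\zeta$ be a centred Gaussian vector with covariance $X'$, and put $u_i:=\sin\zeta_i$.
The identity $2\sin\zeta_i\sin\zeta_j=\cos(\zeta_i-\zeta_j)-\cos(\zeta_i+\zeta_j)$ gives $\mathbb{E}[u_iu_j]=e^{-1}\sinh X'_{ij}$.
Using $q_{ii}\ge0$, the power series of $\sinh$, \eqref{eq:first} and~\eqref{eq:higher}, we obtain
\begin{equation*}
    \mu(S)\ge\mathbb{E}\ang{Qu,u}\ge e^{-1}\sum_{i,j\in S}q_{ij}\sinh X_{ij}
    \ge e^{-1}\left(\tfrac34-(\sinh1-1)\right)\lambda\Sigma\ge\frac{\Sigma^2}{5r}.\qedhere
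\end{equation*}
\end{proof}

The factor $r$ is necessary.
If $Q_S$ is the adjacency matrix of $r$ disjoint edges, then $\mu(S)=2r$.
Every splitting has $2\sqrt{M_{ii}M_{jj}}\ge1$ on each edge $ij$, and so $\tau_S(M)\ge2r^2$.

The splitting in Lemma~\ref{lemma:exists} depends on all of $S$.
To remove this dependence we use sparse interpolation, as in the column selection method of \citet{boutsidis2014}.
For a matrix $Z$ with $n$ columns and $w\in\R^n_+$, define
\begin{equation*}
    C(Z,w):=D_wZ^T(ZD_wZ^T)^{\dagger}Z,\qquad
    L(Z,w):=\{i\in[n]: Ze_i\in\operatorname{range}(ZD_wZ^T)\},
\end{equation*}
where $\dagger$ is the pseudoinverse.
The matrix $C=C(Z,w)$ has rank at most that of $Z$, and direct calculation gives
\begin{equation}\label{eq:interp}
    C^2=C,\qquad \supp(Cx)\subset\supp w,\qquad ZCx=Zx\ \text{ if }\ \supp x\subset L(Z,w).
\end{equation}
Let $\mathcal{W}$ be the set of vectors in $\{0,1,\dots,20n^2\}^n$ with at most $8r+8$ nonzero entries.
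It has $n^{O(r)}$ elements.

\begin{lemma}\label{lemma:sparse}
Suppose $Z$ has rank at most $2r$.
Let $S\subset[n]$ and $\omega\in[1,2n]^S$, and let $K\succeq0$ be indexed by $S$.
Then there is $w\in\mathcal{W}$ such that, with $C=C(Z,w)$,
\begin{enumerate}
    \item[a.] $\supp w\subset S\subset L(Z,w)$,
    \item[b.] $CD_\omega C^T\preceq D_w$, and
    \item[c.] $\tr(D_wK)\le10\tr(D_\omega K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following case of \citet[Theorem 3.1]{batson2012}.
If vectors $p_i$ span a space of dimension $k$, then there are scalars $s_i\ge0$, at most $4k$ of them nonzero, with
\begin{equation*}
    \sum_ip_ip_i^T\preceq\sum_is_ip_ip_i^T\preceq9\sum_ip_ip_i^T.
\end{equation*}
Apply this to $p_i:=\sqrt{\omega_i}\,(Ze_i,\sqrt{K_{ii}},1)$, $i\in S$, for which $k\le2r+2$.
Put $w_i:=\lceil s_i\omega_i\rceil\le(s_i+1)\omega_i$.
The upper bound in the last coordinate gives $\sum_iw_i\le10\sum_i\omega_i\le20n^2$, so $w\in\mathcal{W}$.
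The upper bound in the preceding coordinate gives (c).
The lower bound gives $ZD_\omega Z^T\preceq ZD_wZ^T$, which implies (a) and
\begin{equation*}
    CD_\omega C^T\preceq D_wZ^T(ZD_wZ^T)^\dagger ZD_w=D_w^{1/2}\Pi D_w^{1/2}.
\end{equation*}
Here $\Pi$ is the orthogonal projector onto the range of $D_w^{1/2}Z^T$, and (b) follows.
\end{proof}

A splitting $Q_L=M-N$ and a point $y\in\R^L$ define the function
\begin{equation}\label{eq:g}
    g(x):=f(x)-\tfrac12\norm{x-y}_M^2,\qquad x\in\R^L.
\end{equation}
Its Hessian is $-N$, so it is a concave minorant of $f$ on $\R^L$.
The next theorem shows that a short list of such functions serves all $2^n$ sets at once.
Put $\kappa:=4600$.

\begin{theorem}\label{thm:list}
Suppose~\eqref{ass} holds, and let $k\ge1$ be an integer.
In time $(kn)^{O(r)}\varphi^{O(1)}$, one can compute a list $\mathcal{L}_k$ of $(kn)^{O(r)}$ rational triples $(L,M,y)$, each consisting of a splitting $Q_L=M-N$ and a point $y\in\R^L$, with the following property.
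For every $S\subset[n]$, there is a pair $(L,M)$ such that
\begin{enumerate}
    \item[a.] $S\subset L$ and $\tau_S(M)\le\kappa r\mu(S)$, and
    \item[b.] for every $z\in[0,1]^S$, there is $y$ with $(L,M,y)\in\mathcal{L}_k$ and $\norm{z-y}_M^2\le\tau_S(M)/k^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.}
By symmetric Gaussian elimination, write $Q=\sum_j\alpha_ju_ju_j^T$ with rational $\alpha_j$ and linearly independent rational $u_j$.
At most $r$ of the $\alpha_j$ are positive.
Let $U$ be an $r\times n$ matrix whose nonzero rows are the corresponding $u_j^T$.
Then $\ang{Qu,u}\le0$ for all $u\in\ker U$.
In the terminology of \citet{bui2023}, these $u$ are concave directions of $Q$.

For each pair $w,w'\in\mathcal{W}$, define
\begin{gather*}
    C_1:=C(U,w),\qquad N_1:=-(I-C_1)^TQ(I-C_1),\qquad R:=Q+N_1,\\
    C_2:=C(R,w'),\qquad L:=L(U,w)\cap L(R,w'),\qquad B:=\supp w'.
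\end{gather*}
Discard the pair unless $B\subset L$.
Note that $R=C_1^TQ(I-C_1)+QC_1$ has rank at most $2r$.

Next, compute a rational matrix $P$, indexed by $B$, with $P\succeq0$ and $P\succeq R_B$, such that $\tr(D_{w'}P)$ is at most twice its minimum under these two constraints.
This takes polynomial time.
Indeed, if $R_B\preceq0$ we take $P=0$.
Otherwise, by~\eqref{eq:pospart}, a minimiser is $D^{-1/2}(D^{1/2}R_BD^{1/2})_+D^{-1/2}$, where $D=(D_{w'})_B$.
The minimum is the sum of the positive eigenvalues of the rational matrix $DR_B$, so it is at least $2^{-\varphi^{O(1)}}$.
It therefore suffices to compute the minimiser to polynomially many bits and add a small multiple of the identity.

Set $M:=(C_2^TPC_2)_L\succeq0$.
Add to the list all triples $(L,M,y)$ with $y\in k^{-1}\mathbb{Z}^B\cap[-5n,5n]^B$.
The bounds on the length and the running time are immediate.
For $x\in\R^L$, \eqref{eq:interp} gives $(I-C_1)x\in\ker U$ and $RC_2x=Rx$.
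Hence $\ang{N_1x,x}\ge0$, and
\begin{equation*}
    \ang{Qx,x}\le\ang{Rx,x}=\ang{RC_2x,C_2x}\le\ang{PC_2x,C_2x}=\ang{Mx,x}.
\end{equation*}
Thus every triple in the list gives a splitting.

\emph{Proof of (a).}
Fix $S$, and take $M^*$ and $N^*$ from Lemma~\ref{lemma:exists}.
Put $d_i:=\sqrt{M^*_{ii}}$ and $\Sigma:=\sum_{i\in S}d_i$.
For $i\in S$, let $\omega_i:=2\Sigma/(d_i+\Sigma/n)$, or $\omega_i:=n$ if $\Sigma=0$.
Then
\begin{equation}\label{eq:omega}
    \omega\in[1,2n]^S,\qquad\sum_{i\in S}\omega_i^{-1}\le1,\qquad
    \nu:=\tr(D_\omega M^*)\le2\Sigma^2\le10r\mu(S).
\end{equation}
Choose $w$ by Lemma~\ref{lemma:sparse} with $Z=U$ and $K=N^*$.
Since $S\subset L(U,w)$, we have $(N_1)_S\succeq0$.
For $i\in S$, the vector $e_i-C_1e_i$ is supported in $S$, so
\begin{equation*}
    (N_1)_{ii}\le\norm{e_i-C_1e_i}_{N^*}^2\le2N^*_{ii}+2(C_1^TN^*C_1)_{ii}.
\end{equation*}
Multiplying by $\omega_i$, summing, and using Lemma~\ref{lemma:sparse}, we get
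\begin{equation*}
    \tr(D_\omega N_1)\le2\nu+2\tr(N^*C_1D_\omega C_1^T)\le2\nu+2\tr(D_wN^*)\le22\nu.
\end{equation*}
Now let $K:=M^*+(N_1)_S$.
Then $K\succeq0$, $K\succeq R_S$ and $\tr(D_\omega K)\le23\nu$.
Choose $w'$ by Lemma~\ref{lemma:sparse} with $Z=R$ and this $K$.
We have $B\subset S\subset L$, so the pair $w,w'$ is not discarded.
Moreover, $K_B$ satisfies the two constraints imposed on $P$.
By the Cauchy--Schwarz inequality and~\eqref{eq:omega},
\begin{equation*}
    \tau_S(M)\le\tr(D_\omega M)=\tr(PC_2D_\omega C_2^T)\le\tr(D_{w'}P)\le2\tr(D_{w'}K)\le460\nu\le\kappa r\mu(S).
\end{equation*}

\emph{Proof of (b).}
For $z\in[0,1]^S$ and $j\in B$, the Cauchy--Schwarz inequality gives
\begin{equation*}
    (C_2z)_j^2\le(C_2D_\omega C_2^T)_{jj}\sum_{i\in S}z_i^2/\omega_i\le w'_j\le20n^2.
\end{equation*}
Round the entries of $C_2z$ towards zero to multiples of $1/k$.
The resulting $y$ satisfies $(L,M,y)\in\mathcal{L}_k$.
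The vector $u:=C_2z-y$ is supported in $S$ and has $\norm{u}_\infty\le1/k$.
Since $C_2^2=C_2$, we have $C_2(z-y)=C_2u$.
Therefore $\norm{z-y}_M=\norm{u}_M$, and~\eqref{eq:tau} completes the proof.
\end{proof}

Theorem~\ref{thm:list} does not involve the constraints.
For nonnegative data, it shows that $f$ is nearly a maximum of few concave functions on the whole binary cube.

\begin{corollary}\label{cor:cover}
Suppose~\eqref{ass} holds, $Q$ and $c$ have nonnegative entries, and $0<\eps<1$.
In time $(n/\eps)^{O(r)}\varphi^{O(1)}$, one can compute $(n/\eps)^{O(r)}$ concave quadratics $g$, each defined on a coordinate subspace $\R^{L_g}$, such that
\begin{equation*}
    (1-\eps)f(x)\le\max\{g(x):\supp x\subset L_g\}\le f(x)\qquad\text{for all }x\in\{0,1\}^n.
\end{equation*}
\end{corollary}
\begin{proof}
Here $\mu(S)\le2f(\one_S)$.
Apply Theorem~\ref{thm:list} with $k=\lceil\sqrt{\kappa r/\eps}\,\rceil$ and $z=\one_S$, and use~\eqref{eq:g}.
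\end{proof}

All tangent planes of these functions are valid cuts for them.
So, for nonnegative data and arbitrary polyhedral constraints, $(n/\eps)^{O(r)}$ runs of the classical cutting plane method yield a $(1-\eps)$-approximate solution.
These runs may take exponential time.
To obtain polynomial time, we use the bound on the diagonal in Theorem~\ref{thm:list}.a together with the structure of $\I$.

\subsection{Local search algorithm}
\label{subsec:algorithm}

Let $\ell\ge1$ be an integer and $0<\theta\le1$.
We say that $\I$ has \emph{$(\ell,\theta)$-exchanges} if, for all $X,Y\in\I$, there are sets $\Delta_j\subset X\triangle Y$ and weights $\alpha_j\ge0$ such that
\begin{enumerate}
    \item[a.] $|\Delta_j|\le\ell$ and $X\triangle\Delta_j\in\I$ for all $j$, and
    \item[b.] $\sum_{j:\,i\in\Delta_j}\alpha_j$ is at least $\theta$ for $i\in Y\setminus X$, and at most $1$ for $i\in X\setminus Y$.
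\end{enumerate}
As in \citet{cez2017}, we analyse local search by averaging over such exchanges.
The search is non-oblivious \citep{khanna1998}: it is guided by a concave function minus a linear charge for curvature.
Because of this charge, the error involves only the items of the target solution.

\begin{lemma}\label{lemma:step}
Suppose $\I$ has $(\ell,\theta)$-exchanges.
Let $X,Y\in\I$ be subsets of $L$, and let $H\subset X\cap Y$ and $0\le\theta'\le\theta$.
Put $T:=Y\setminus H$, $x:=\one_X$ and $z:=\one_H+\theta'\one_T$.
Let $\Gamma$ be concave and differentiable on $\R^L$, and let $\hat N\succeq0$ satisfy
\begin{equation}\label{eq:smooth}
    \Gamma(x+u)\ge\Gamma(x)+\ang{\nabla\Gamma(x),u}-\tfrac12\norm{u}_{\hat N}^2\qquad\text{for all }u\in\R^L.
\end{equation}
Define
\begin{equation}\label{eq:G}
    G(v):=\Gamma(v)-\frac{\ell}{2}\sum_{i\in L\setminus H}\hat N_{ii}v_i.
\end{equation}
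If $\eta:=\Gamma(z)-\Gamma(x)-\ell\sum_{i\in T}\hat N_{ii}$ is positive, then there is $\Delta\subset(X\cup Y)\setminus H$ with $|\Delta|\le\ell$, $X\triangle\Delta\in\I$ and $G(\one_{X\triangle\Delta})\ge G(x)+\eta/n$.
\end{lemma}
\begin{proof}
Take sets and weights for the pair $X,Y$.
Since $\I$ is closed under taking subsets, we may delete an element of $Y\setminus X$ from any $\Delta_j$, and we may add singletons from $X$ to the family.
Splitting weights between copies of a set where necessary, we arrange that the total weight is exactly $\theta'$ on $Y\setminus X$, exactly $1$ on $X\setminus Y$, and exactly $1-\theta'$ on $X\cap T$.
Discard empty sets, and let $u^j:=\one_{X\triangle\Delta_j}-x$.
Then $\sum_j\alpha_ju^j=z-x$ and $\sum_j\alpha_j\le n$.

Each $u^j$ has at most $\ell$ nonzero entries, all equal to $\pm1$.
Thus $\norm{u^j}_{\hat N}^2\le\ell\sum_i\hat N_{ii}|u^j_i|$, and
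\begin{equation*}
    G(x+u^j)-G(x)\ge\ang{\nabla\Gamma(x),u^j}-\ell\sum_{i:\,u^j_i=1}\hat N_{ii}.
\end{equation*}
Summing with weights $\alpha_j$ and using concavity gives
\begin{equation*}
    \sum_j\alpha_j\big(G(x+u^j)-G(x)\big)\ge\ang{\nabla\Gamma(x),z-x}-\ell\sum_{i\in T}\hat N_{ii}\ge\eta.
\end{equation*}
Hence one of the differences is at least $\eta/n$.
\end{proof}

We can now describe the algorithm.
Given $0<\eps<1$, set
\begin{equation*}
    \gamma:=\frac{1}{\lceil7/\eps\rceil},\qquad
    t:=\frac{6\kappa\ell r}{\gamma},\qquad
    J:=\frac{96mt}{\gamma^3},\qquad
    \delta:=\frac{2}{\gamma J}=\frac{\gamma^2}{48mt}.
\end{equation*}
When $m=0$, the number $\delta$ is not needed, all statements about rows of $A$ are void, and we read $m\delta$ as zero.

Consider a triple $(L,M,y)\in\mathcal{L}_t$, a set $H\subset L$ with $\one_H\in\K$, and a number $\lambda>0$.
The items of $H$ are fixed to one, which leaves the capacities $b:=a-A\one_H$.
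The search changes only the items of
\begin{equation*}
    E:=\{i\in L\setminus H: A_{ji}\le\delta b_j\text{ for all }j\}.
\end{equation*}
Put $\bar A_{ji}:=A_{ji}/b_j$ if $i\in E$ and $b_j>0$, and $\bar A_{ji}:=0$ otherwise.
For binary $x$ with $H\subset\supp x\subset H\cup E$, the condition $Ax\le a$ is equivalent to $(\bar Ax)_j\le1$ for all $j$.
With $g$ from~\eqref{eq:g} and $N=M-Q_L$, define
\begin{equation}\label{eq:Gamma}
    \pi(x):=\frac{\lambda}{2}\sum_{j=1}^m\max\{0,(\bar Ax)_j-1+\gamma\}^2,\qquad
    \Gamma:=g-\pi,\qquad
    \hat N:=N+\lambda\bar A^T\bar A.
\end{equation}
The function $\Gamma$ is concave, and it satisfies~\eqref{eq:smooth} everywhere because $\frac12\max\{0,\cdot\}^2$ has a $1$-Lipschitz derivative.
Let $G$ be given by~\eqref{eq:G}.

\begin{algorithm}[H]
    \SetAlgoLined
    $\hat x\gets0$\\
    \ForEach{$(L,M,y)\in\mathcal{L}_t$ and $H\subset L$ with $|H|\le t+mJ$, $\one_H\in\K$}{
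        \ForEach{$\lambda=144\kappa r2^i/\gamma^2$ with $i\in\mathbb{Z}$, $|i|\le2\varphi$}{
            Form $E$ and $G$, and set $x\gets\one_H$\\
            \For{$3tn$ iterations}{
                If $f(x)>f(\hat x)$, set $\hat x\gets x$\\
                Replace $x$ with a maximiser of $G$ among the points of $\K$ that differ from $x$ in at most $\ell$ coordinates, all in $E$
            }
        }
    }
    \Return $\hat x$
    \caption{Local search on concave minorants for~\eqref{prob:bqp}.}
    \label{algo:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose~\eqref{ass} holds and $\I$ has $(\ell,\theta)$-exchanges.
Let $x^*$ be optimal for~\eqref{prob:bqp}, and let $V$ be given by~\eqref{eq:V}.
Then Algorithm~\ref{algo:main} returns $\hat x\in\K$ with
\begin{equation*}
    f(\hat x)\ge f(\theta x^*)-\eps V\ge f(x^*)-\big(2(1-\theta)+\eps\big)V.
\end{equation*}
Its running time, including oracle calls, is $n^{O(\ell r\eps^{-1}(1+m^2\eps^{-3}))}\varphi^{O(1)}$.
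\end{theorem}
\begin{proof}
The algorithm considers $(tn)^{O(r)}$ triples, $n^{O(t+mJ)}$ sets $H$ and $O(\varphi)$ values of $\lambda$.
Each iteration examines $n^{O(\ell)}$ points.
This gives the running time, and all iterates are feasible by construction.
For the guarantee, write $S:=\supp x^*$, $F:=f(x^*)\ge0$ and $q:=\frac12\ang{Qx^*,x^*}$.

\emph{Step 1: consequences of optimality.}
All subsets of $S$ are feasible, so $f\le F$ on $[0,1]^S$.
For a partition $S=X\cup Y$, the vector $u=\one_X-\one_Y$ satisfies
\begin{equation*}
    \ang{Qu,u}=4f(\one_X)+4f(\one_Y)-4F+2q\le6V.
\end{equation*}
Hence $\mu(S)\le6V$.
The function $\psi(\xi):=f(\xi x^*)=\xi F-\xi(1-\xi)q$ is maximised over $[0,1]$ at $\xi=1$, so $\psi'(1)=F+q\ge0$.
It follows that $|q|\le V$ and that $|\psi'|\le2V$ on $[0,1]$.
This proves the second inequality of the theorem.

Since $7\gamma\le\eps$, it remains to show that $f(\hat x)\ge\psi(\theta)-7\gamma V$.
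As $f(\hat x)\ge0$, we may assume that $\psi(\theta)>7\gamma V$, and in particular that $V>0$.
Take the pair $(L,M)$ given for $S$ by Theorem~\ref{thm:list}.
With $\Lambda:=6\kappa rV$, we have
\begin{equation}\label{eq:Lambda}
    \tau_S(M)\le\Lambda,\qquad \ell\Lambda/t=\gamma V.
\end{equation}
If $|S|\le t+mJ$, then the algorithm tries $H=S$ and we are done.
So assume that $|S|>t+mJ$.

\emph{Step 2: choice of $H$, $y$ and $\lambda$.}
Let $H_0$ consist of $t$ items of $S$ with the largest values $M_{ii}$ and, for each row $j$, of $J$ items of $S$ with the largest values $A_{ji}$.
Put $T:=S\setminus H_0$.
Then
\begin{equation}\label{eq:light}
    \sum_{i\in T}N_{ii}\le\max_{i\in T}\sqrt{M_{ii}}\,\sum_{i\in S}\sqrt{M_{ii}}\le\Lambda/t.
\end{equation}
Let $\theta':=(1-\gamma)\theta$.
Form $H$ by keeping each item of $H_0$ independently with probability $\theta'$, and put $z:=\one_H+\theta'\one_T$.
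The coordinates of $z$ are independent and $q_{ii}\ge0$, so
\begin{equation*}
    \mathbb{E}f(z)\ge\psi(\theta')\ge\psi(\theta)-2\gamma V.
\end{equation*}
Call $H$ \emph{good} if, for every row, it omits at least $\gamma J/2=1/\delta$ of the $J$ items chosen for that row.
Each item is omitted with probability at least $\gamma$.
By Chebyshev's inequality, $H$ fails to be good with probability at most $2m\delta\le\gamma$.
Since $f(z)\le V$ for every outcome, the good outcomes contribute at least $\psi(\theta)-3\gamma V>0$ to $\mathbb{E}f(z)$.
We can therefore fix a good $H$ with $f(z)\ge\psi(\theta)-3\gamma V$.

Because $H$ is good and $S$ is feasible,
\begin{equation*}
    b_j\ge\sum_{i\in T}A_{ji}+\delta^{-1}\max_{i\in T}A_{ji}\qquad\text{for all }j.
\end{equation*}
Thus $T\subset E$ and $(\bar A\one_T)_j\le1$.
As $\theta'\le1-\gamma$, this gives $\pi(z)=0$.
Choose $y$ for $z$ by Theorem~\ref{thm:list}.b, so that $\norm{z-y}_M^2\le\Lambda/t^2\le\gamma V$.
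Since $2^{-2\varphi}\le V\le2^{2\varphi}$, the algorithm tries a value $\lambda$ with $24\Lambda/\gamma^2\le\lambda\le48\Lambda/\gamma^2$.
For these choices, \eqref{eq:Lambda} and~\eqref{eq:light} give
\begin{equation}\label{eq:target}
    \Gamma(z)\ge\psi(\theta)-4\gamma V,\qquad
    \ell\sum_{i\in T}\hat N_{ii}\le\ell\left(\Lambda/t+\lambda m\delta\right)\le2\gamma V.
\end{equation}
From now on we consider this run of the inner loop.

\emph{Step 3: the knapsack constraints never block a move.}
With $u=\one_H-\one_{S\setminus H}$, optimality and~\eqref{eq:tau} give
\begin{equation*}
    f(\one_H)=F-f(\one_{S\setminus H})+\tfrac14\big(\ang{Qu,u}-\ang{Q\one_S,\one_S}\big)\ge-\tfrac12\Lambda.
\end{equation*}
Also $\norm{\one_H-y}_M\le\norm{\one_H-z}_M+\norm{z-y}_M\le2\sqrt\Lambda$.
Hence $G(\one_H)=g(\one_H)\ge-\frac52\Lambda$.
The value of $G$ never decreases, since the current point is always a candidate.
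Every iterate $x$ is feasible, and so
\begin{equation}\label{eq:range}
    -\tfrac52\Lambda\le G(x)\le f(x)-\pi(x)\le V-\pi(x).
\end{equation}
It follows that $\pi(x)\le3\Lambda\le\lambda\gamma^2/8$, and therefore $(\bar Ax)_j\le1-\gamma/2$ for all $j$.
Changing at most $\ell$ coordinates in $E$ raises $(\bar Ax)_j$ by at most $\ell\delta\le\gamma/2$.
So every such change preserves the knapsack constraints.

\emph{Step 4: progress.}
Suppose an iterate has $f(x)<\psi(\theta)-7\gamma V$.
Apply Lemma~\ref{lemma:step} with $X=\supp x$ and $Y=H\cup T$.
By~\eqref{eq:target} and $\Gamma\le f$, we have $\eta>\gamma V$.
The move given by the lemma changes only coordinates in $E$, and it is feasible by Step~3.
Thus this iteration raises $G$ by at least $\gamma V/n$.
If that happened in all $3tn$ iterations, then $G$ would rise by at least $3t\gamma V\ge3\Lambda$.
This contradicts~\eqref{eq:range}, because $V<\Lambda/2$.
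Hence the algorithm records an iterate with $f(x)\ge\psi(\theta)-7\gamma V$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Matroid, matching and knapsack constraints}

The following exchange properties are known.

\begin{proposition}\label{prop:exchange}
Let $p\ge2$ be an integer.
\begin{enumerate}
    \item[a.] The independent sets of a matroid have $(2,1)$-exchanges.
    \item[b.] The common independent sets of two matroids have $(2p,1-1/p)$-exchanges.
    \item[c.] The matchings of a graph have $(2p,1-1/p)$-exchanges.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) After adding dummy coloops, we may assume that $|X|=|Y|$.
By \citet{brualdi1969}, there is a bijection $\sigma:X\setminus Y\to Y\setminus X$ such that $X\triangle\{i,\sigma(i)\}$ is independent for every $i$.
Give these pairs weight one, and delete the dummy elements.

(b) We use \citet[Lemma 3.3]{chekuri2011}, in the form of Lemma~12 in the arXiv version of \citet{cez2017}.
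For common independent sets $X$ and $Y$, it provides sets $\Delta_j$ of size at most $2p-1$ and positive weights $\alpha_j$ such that each $X\triangle\Delta_j$ is a common independent set and
\begin{equation*}
    \sum_j\alpha_j\one_{\Delta_j}=\tfrac{p}{p-1}\one_{X\setminus Y}+\one_{Y\setminus X}.
\end{equation*}
Multiply the weights by $1-1/p$.

(c) The set $X\triangle Y$ is a union of alternating paths and cycles.
A component with fewer than $p$ edges of $Y$ is taken whole, with weight one.
In any other component, take each run of $p-1$ consecutive edges of $Y$, including the runs cut short by the ends of a path.
Add the edges of $X$ that meet the run, and give the resulting set weight $1/p$.
Each edge of $Y$ lies in $p-1$ of these sets, and each edge of $X$ lies in at most $p$.
\end{proof}

\begin{corollary}\label{cor:ptas}
Suppose~\eqref{ass} holds and $\I$ is one of the systems in Proposition~\ref{prop:exchange}.
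For fixed $r$, $m$ and $0<\eps<1$, a deterministic polynomial-time algorithm finds $\hat x\in\K$ with $f(\hat x)\ge f(x^*)-\eps V$.
In particular,
\begin{enumerate}
    \item[a.] if $c\ge0$, then $f(\hat x)\ge(1-\eps)f(x^*)$, and
    \item[b.] if $Q$ is hollow and $c$ is arbitrary, then $f(x^*)-f(\hat x)\le4\eps\left(\max_\K f-\min_\K f\right)$.
\end{enumerate}
For one matroid and $m=0$, the running time is $n^{O(r/\eps)}\varphi^{O(1)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ and $p=\lceil4/\eps\rceil$.
If $c\ge0$, then $V=f(x^*)$.
If $Q$ is hollow, then $f(x^*/2)$ is the average of $f$ over the subsets of $\supp x^*$.
In the notation of the proof of Theorem~\ref{thm:main}, this gives $F/2-q/4\ge\min_\K f$.
Together with $\min_\K f\le0\le F$, it implies $V\le4(F-\min_\K f)$.
\end{proof}

Part (b) uses the notion of approximation of \citet{vavasis1992} and \citet{delpia2026}, here with an unbounded number of binary variables.
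If $Q$ and $c$ have nonnegative entries and $m=0$, then a solution can be extended to a basis of the matroid without loss.
Constraints of the form $\sum_ix_i=k$ are therefore included in that case.

\subsection{Capacitated diversity problem}
\label{subsec:cdp}

The capacitated diversity problem has $\I=\{0,1\}^n$, one knapsack constraint, and the distance matrix $[d_{ij}]$ of distinct rational points.
The distances may be irrational, but they can be rounded without losing negative type.
Approximate them symmetrically to within $\eta/n$, and add $\eta$ to every off-diagonal entry.
On the hyperplane $\sum_iu_i=0$, the rounding adds at most $\eta\norm{u}^2$ to the quadratic form, and the shift subtracts $\eta\norm{u}^2$.
Each entry changes by at most $2\eta$.

The convex relaxation of \citet{cez2016} also applies to this basic problem, and we claim no priority for it.
Corollary~\ref{cor:ptas} covers the following variants, which in general have full rank and are neither metric nor of negative type.
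In each case, $[d_{ij}]$ is a rational distance matrix of negative type.
\begin{enumerate}
    \item[a.] \emph{Node weights.} The matrix $q_{ij}=w_iw_jd_{ij}$ satisfies~\eqref{ass} with $r=1$.
    \item[b.] \emph{Diversity within topics.} Let $q_{ij}=\ang{w_i,w_j}d_{ij}$, where $w_i\in\mathbb{Q}^r$ may have entries of either sign. This is a sum of $r$ matrices of type (a), so it has at most $r$ positive eigenvalues.
    \item[c.] \emph{Several teams.} Assign items to $r$ disjoint teams, each with its own distances and capacity, so as to maximise the total diversity within teams. The matrix is block diagonal with $r$ blocks, $\I$ is a partition matroid, and $m=r$.
\end{enumerate}
One may also add any symmetric matrix of rank $k$ with nonnegative diagonal, which raises $r$ by at most $k$.

\subsection{Bi-level diversity problem}

The bi-level model of \citet{parreno2021} forbids the selection of two locations closer than a threshold $d_0>0$.
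The formulation in \citet{bui2023} also forbids two locations that are both closer than $d_0$ to a third.
The next result covers both versions.
Its proof uses the shifted grids of \citet{hochbaum1985}.

\begin{proposition}\label{prop:bilevel}
Let $\I$ consist of the independent sets of a graph on $v_1,\dots,v_n\in\R^s$.
Suppose that all pairs at distance less than $d_0$ are adjacent, and that no pair at distance at least $2d_0$ is adjacent.
Then $\I$ has $(2(5s^2p)^s,1-1/p)$-exchanges for every integer $p\ge2$.
\end{proposition}
\begin{proof}
Take a grid of cubes of side $4spd_0$, shifted uniformly at random.
For each cube, let $\Delta$ contain its points of $X\setminus Y$, together with its points of $Y\setminus X$ at distance at least $2d_0$ from its boundary.
The added points have no neighbours in $Y$ or outside the cube, so $X\triangle\Delta\in\I$.
The cube divides into $(5s^2p)^s$ subcubes of diameter less than $d_0$.
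Each holds at most one point of $X$ and one of $Y$, which bounds $|\Delta|$.
Give each nonempty set $\Delta$ the probability that it occurs as its weight.
Every point of $X\setminus Y$ receives total weight one, and every point of $Y\setminus X$ receives $(1-1/(sp))^s\ge1-1/p$.
\end{proof}

Hence Corollary~\ref{cor:ptas} also holds for these systems when $s$ is fixed.
In particular, the bi-level problem has a PTAS in every fixed dimension, provided that the number of selected locations is bounded from above rather than prescribed exactly.

\section{Hardness results}
\label{sec:hardness}

We use Gap-ETH \citep{dinur2016,manurangsi2017birthday} in the following form.
There are constants $\eta,\rho>0$ and an integer $D$ such that no algorithm with running time $O(2^{\eta h})$ can distinguish satisfiable 3-CNF formulas with $h$ clauses from those in which every assignment falsifies at least $\rho h$ clauses, even if every variable occurs in at most $D$ clauses.
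The bound on occurrences follows from the linear-size reduction of \citet{papadimitriou1991}.

\begin{theorem}\label{thm:lower}
Assume Gap-ETH.
There is a constant $\alpha>0$ such that, for every integer $r\ge1$ and every $0<\eps\le\alpha$, no algorithm finds a $(1-\eps)$-approximate solution of~\eqref{prob:bqp} under~\eqref{ass} in time $O(\varphi^{\alpha r/\eps})$.
This holds even if $c=0$, $m=0$, $\I$ is a partition matroid, and $Q$ is a hollow nonnegative integer matrix.
For $r=1$, it also holds for Euclidean distance matrices of integer points whose dimension is part of the input.
\end{theorem}
\begin{proof}
Let $\eps_0:=\rho/(48D)$, $k:=\lfloor\eps_0/\eps\rfloor$ and $K:=rk$.
We will take $\alpha\le\eps_0$, so that $k\ge1$ and $k\ge\eps_0/(2\eps)$.
Given a formula with $h\ge K$ clauses, divide the clauses into $K$ nonempty \emph{groups} of size at most $\lceil h/K\rceil$.
Divide the groups into $r$ \emph{blocks} of $k$ groups each.
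A \emph{link} consists of a variable and two clauses that contain it and lie in different groups.
Orient each link arbitrarily.
At most $\Delta:=3D\lceil h/K\rceil\le6Dh/K$ links meet any one group.

An \emph{item} is a group together with an assignment to its variables that satisfies all its clauses.
We may assume that every group has an item, since otherwise the formula is unsatisfiable.
The matroid allows at most one item from each group.

Each item $i$ is given a vector $v_i$.
There are two coordinates for every link, one for each truth value.
If a link meets the group of $i$, then $v_i$ has a nonzero entry in the coordinate of the value that $i$ assigns to the variable of the link.
This entry is $+1$ if the link leaves the group, and $-1$ if it enters.
We add ones in further coordinates, reserved for the group, so that $\norm{v_i}^2=\Delta$.
All other entries are zero.
Among items of one group with equal vectors, we keep only one.
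For items $i$ and $j$ of different groups, $-\ang{v_i,v_j}$ is the number of links between their groups on which they agree.

Define
\begin{equation*}
    q_{ij}:=\begin{cases}
        \Delta-\ang{v_i,v_j}&\text{if $i$ and $j$ belong to the same block,}\\
        -\ang{v_i,v_j}&\text{otherwise.}
    \end{cases}
\end{equation*}
This matrix is hollow and nonnegative.
It is a matrix of rank $r$ minus a Gram matrix, so~\eqref{ass} holds.
By nonnegativity, it suffices to consider solutions with one item from every group.
The value of such a solution is $F_0$ minus the number of links on which its items disagree, where
\begin{equation*}
    F_0:=r\binom{k}{2}\Delta+\#\{\text{links}\}\le\tfrac12Kk\Delta\le3Dkh.
\end{equation*}

If the formula is satisfiable, then the optimal value is $F_0$.
Suppose instead that every assignment falsifies at least $\rho h$ clauses.
Given a solution, assign to each variable its value in one of the selected items that involve it.
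A falsified clause is satisfied by the item of its own group, so it lies on a link where two selected items disagree.
There are therefore at least $\rho h/2$ such links.
Since $\eps F_0\le\rho h/16$, a $(1-\eps)$-approximation distinguishes the two cases.

For the Euclidean statement, take $r=1$ and use the points $v_i$ as locations.
Two items of different groups that agree on $\xi$ links are at distance $\sqrt{2\Delta+2\xi}$.
On $[0,\Delta]$, this function is at most $2\sqrt\Delta$ and has derivative at least $1/(2\sqrt\Delta)$.
Let $F_0\le k^2\sqrt\Delta$ now be the value that corresponds to agreement on all links.
It is attained in the satisfiable case.
In the other case, every solution falls short of it by at least $\rho h/(4\sqrt\Delta)\ge2\eps F_0$.
Again the two cases are distinguished.

For fixed $K$, the size of the instance and the time to construct it are $2^{O(h/K)}h^{O(1)}$, with an absolute constant in the exponent.
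As $\alpha r/\eps\ge1$, an algorithm with running time $O(\varphi^{\alpha r/\eps})$ would distinguish the two cases in time
\begin{equation*}
    2^{O(\alpha rh/(\eps K))}\operatorname{poly}(h)=2^{O(\alpha h/\eps_0)}\operatorname{poly}(h).
\end{equation*}
This contradicts Gap-ETH once $\alpha$ is a sufficiently small multiple of $\eta\eps_0$.
\end{proof}

Neither the condition on the diagonal nor the bound on $r$ can be dropped from Corollary~\ref{cor:ptas}.
On binary vectors, the cut function of a graph can be written in two ways as a sum over the edges:
\begin{equation*}
    \sum_{ij}(x_i-x_j)^2=\sum_{ij}\left(2(x_i+x_j)-(x_i+x_j)^2\right).
\end{equation*}
The left-hand side has a nonnegative diagonal and $c=0$.
The right-hand side has no positive eigenvalue and $c\ge0$.
Yet the maximum cut problem has no PTAS unless $\mathrm{P}=\mathrm{NP}$ \citep{hastad2001}.

It is also not enough that linear optimisation over $\K$ be easy.
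Place the two sides of a bipartite graph at two points of the line at distance one.
Impose $x_i+x_j\le1$ for every nonadjacent pair on opposite sides.
The constraint matrix is totally unimodular and $r=1$.
The resulting problem is maximum edge biclique, which has no PTAS unless satisfiability has randomised subexponential-time algorithms \citep{ambuhl2011}.

\section{Conclusion and future work}

For matrices with a nonnegative diagonal, a bound on the number of positive eigenvalues is enough to approximate binary quadratic maximisation under matroid, matroid intersection and matching constraints, together with a fixed number of knapsack constraints.
The guarantee is multiplicative when the linear term is nonnegative.
For one matroid without knapsack constraints, the best exponent of such a scheme is $\Theta(r/\eps)$, assuming Gap-ETH.
In this setting, the spectral property used by \citet{bui2023} to prove exactness also determines the cost of approximation, and no distance structure is needed.

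Several questions remain.
Our constants are large and we report no experiments.
It would be useful to know whether splittings computed from an incumbent solution, as in Lemma~\ref{lemma:exists}, help cutting plane methods in practice.
We do not claim that the dependence on $m$ is optimal, and for a single cardinality constraint the exponent may not need to grow with $r$.
Finally, Theorem~\ref{thm:main} does not treat covering constraints such as the demand constraint of the generalised diversity problem.
Feasibility is already NP-complete for that problem, so a polynomial-time guarantee would have to allow a small violation.

\end{document}
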